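\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\newcommand{\CF}{\widehat{\mathcal{CF}}}
\newcommand{\SPN}{\widehat{\mathcal{SPN}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\allowdisplaybreaks

\begin{document}

\title{Locating the Corner of the \\ $n\times n$ Copositive Matrices with Unit Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $3\times3$ copositive matrices with unit diagonal form an orthant with apex $(-1,-1,-1)$ whose tip has been shaved off. We ask where the apex appears to be when $n$ is large. To do so we write the volume of the part with entries at most $R$ as $(R+\tau)^{\binom n2}$ and estimate $\tau$. We find that $\tau\to1$ when $R\gg\sqrt n$, and that $\tau$ steps down through $\frac12,\frac13,\dots$ as $R$ decreases through smaller powers of $n$. When $R=n^{o(1)}$ we prove that $\tau\sim\log(R\log n)/(2\log n)$. In particular, the part inside $[-1,1]^{\binom n2}$ has log-volume $(\frac14+o(1))\,n^2\log\log n/\log n$. The sums of a positive semi-definite and a non-negative matrix in this cube have log-volume only $\Theta(n^{5/3})$. The sharp constant comes from a new clique theorem for log-concave random matrices.
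\end{abstract}

\section{Introduction}

Positive semi-definite matrices with unit diagonal, known as correlation matrices, are well understood in every size. They are easy to generate, and there is an exact formula for their volume \cite{hansen}. Much less is known once we test the quadratic form on non-negative vectors only.

\begin{definition}[Copositive Slice]
We call a real symmetric matrix $A$ \emph{copositive} when $x^\intercal Ax$ is non-negative on the non-negative orthant. Let $M=\binom n2$, and let $\CF_n\subset\mathbb R^M$ be the set of $n\times n$ copositive matrices with unit diagonal. The coordinates are the entries $a_{ij}$ with $i<j$.
\end{definition}

Hong and Nance \cite{hn} sampled $\CF_3$ and observed that it lies in the orthant $a_{ij}\ge-1$, with one curved face cutting off the tip. They then parametrized it by projecting that face away from the apex $(-1,-1,-1)$. The same orthant contains $\CF_n$ for every $n$, and $\CF_n$ in turn contains the orthant $a_{ij}\geq0$. We would like to know where it sits between these two. Since the set is unbounded, we look at it through a window.

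\begin{definition}[Depth]
For $R\ge1$ let $\CF_n(R)=\CF_n\cap[-1,R]^M$. The \emph{depth} $\tau_n(R)\in[0,1]$ is defined by
\[
\vol\CF_n(R)=\big(R+\tau_n(R)\big)^M .
\]
\end{definition}

So the window sees as much of $\CF_n$ as it would of the orthant with apex $(-\tau_n(R),\dots,-\tau_n(R))$. For $n=2$ the depth is $1$. For $n=3$ the missing tip is one of the four congruent corners of $[-1,1]^3$ outside the correlation matrices. It has volume $2-\pi^2/8$, so $\tau_3(1)\approx0.93$. In these small cases the orthant with apex $-1$ is a very good picture, and it is natural to ask how long that lasts.

\begin{problem}
Determine $\tau_n(R)$ asymptotically as $n\to\infty$, where $R$ may depend on $n$.
\end{problem}

Writing $f\ll g$ for $f/g\to0$, our answer is the following (Theorems \ref{thm:wide} and \ref{thm:narrow}).
\[
\tau_n(R)\sim
\begin{cases}
1 & \text{if } R\gg n^{1/2},\\[2pt]
\dfrac1{k-1} & \text{if } n^{2/(k+2)}\ll R\ll n^{2/(k+1)} \text{ for a fixed integer } k\ge3,\\[8pt]
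\dfrac{\log(R\log n)}{2\log n} & \text{if } 1\le R\le n^{o(1)}.
\end{cases}
\]
We also measure the sums of a positive semi-definite and a non-negative matrix. These make up the whole set when $n\le4$ \cite{diananda}, but their depth is only of order $(R/n)^{1/3}$ (Theorem \ref{thm:spn}).

We have not found this problem in the literature. Klep, \v Strekelj and Zalar \cite{ksz} estimate volume radii of hyperplane sections of the copositive cone and its classical subcones up to constant factors. That precision would not separate $[0,1]^M$ from $[-1,1]^M$. The closest work in spirit concerns the metric polytope. Kozma, Meyerovitch, Peled and Samotij \cite{kmps} showed that it exceeds an inscribed cube by a factor $\exp(\Theta(n^{3/2}))$; see also \cite{add}. Balogh and Wagner \cite{bw} applied hypergraph containers to that polytope, and Falgas-Ravry, Hancock, Str\"omberg and Uzzell \cite{fhsu} extended the method to general hereditary bodies. For fixed $R$ such general results concern only the limit of $\tau_n(R)$, which is $0$.

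Our treatment of polynomially large windows follows the container approach. The narrow windows are harder, because the constraints that matter involve a growing number of indices. Container theorems for growing cliques exist \cite{bs}, but we do not see how to extract the sharp constant from them. We use convexity instead.

\section{Visualizing the Corner of $\CF_n$}

Throughout, $n\to\infty$, $R=R(n)\ge1$, logarithms are natural, and $J$ is the all-ones matrix. We will often use that multiplying the volume by $\exp(\pm o(sM/R))$, where $0<s\le1$, changes the depth by $o(s)$.

The bound $a_{ij}\ge-1$ is the first member of a family of inequalities.

\begin{lemma}\label{lem:average}
Let $A\in\CF_n$, and let $Q$ be a set of $k\ge2$ indices. Then the average of $a_{ij}$ over the pairs in $Q$ is at least $-1/(k-1)$.
\end{lemma}

\begin{proof}
If this average is $\alpha$, then $0\le\mathbf 1_Q^\intercal A\mathbf 1_Q=k+k(k-1)\alpha$.
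\end{proof}

Taking $k=n$ and using the AM--GM inequality, we see that no axis-parallel box inside $\CF_n(R)$ has volume above $(R+\frac1{n-1})^M$. So inscribed boxes will not find the depth.

Here is a better guess, which we use only as motivation. Draw the entries independently from $[-t,R]$. Those close to $-t$ form a random graph of density about $t/R$. Such a graph has cliques of size about $2\log n/\log(R/t)$ \cite{be}. By Lemma \ref{lem:average}, a clique of size much larger than $1/t$ destroys copositivity. Balancing the two sizes suggests the value
\begin{equation}\label{eq:eps}
\varepsilon=\frac{L}{2\log n},\qquad\text{where } L=\log(R\log n).
\end{equation}
We keep this notation below. Note that $L\to\infty$ and $\varepsilon/R=\frac12L\e^{-L}$. Also, $\varepsilon\to0$ when $R=n^{o(1)}$.

This gives us a plan. First we confirm that independent entries achieve the predicted depths. Then we show that dependent entries cannot do better, which is the main difficulty.

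\section{Filling the Window with Random Matrices}

In a wide window the small entries are rare, so we can afford to forbid cliques among them.

\begin{lemma}\label{lem:widelower}
Fix $k\ge2$. If $R\gg n^{2/(k+2)}$, then $\tau_n(R)\ge\frac1{k-1}-o(1)$.
\end{lemma}

\begin{proof}
Draw the $a_{ij}$ independently and uniformly from $[-\frac1{k-1},R]$. Let $G$ be the graph of pairs with $a_{ij}<1$, and let $A_G$ be its adjacency matrix. Each pair is an edge independently with probability $p\le2/R$.

Suppose $G$ has no clique on $k+1$ vertices. The Motzkin--Straus theorem \cite{ms} then gives $x^\intercal A_Gx\le(1-\frac1k)(\sum x_i)^2$ for $x\ge0$. Since $A\ge J-\frac k{k-1}A_G$ entrywise, $A$ is copositive. Decreasing events are positively correlated \cite{harris}, so this happens with probability at least
\[
\Big(1-p^{\binom{k+1}2}\Big)^{\binom n{k+1}}\ge\exp\Big(-2n^2p\,\big(np^{(k+2)/2}\big)^{k-1}\Big)=\exp(-o(M/R)).\qedhere
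\]
\end{proof}

In a narrow window we have to control all non-negative vectors directly. We will do so by splitting each vector into a flat part and a part with small support.

\begin{lemma}\label{lem:narrowlower}
If $R=n^{o(1)}$, then $\tau_n(R)\ge(1-o(1))\varepsilon$.
\end{lemma}

\begin{proof}
Fix $0<\eta<1/4$ and put
\[
m=\lceil(1+2\eta)/\varepsilon\rceil,\qquad t=(1-\eta)/m,\qquad\gamma=L\varepsilon .
\]
Draw the $a_{ij}$ independently and uniformly from $[-t,R]$, and let $B=A+tJ$. Then $B$ is non-negative and its diagonal entries exceed $1$. We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:blocks}
\mathbf 1_S^\intercal B\mathbf 1_T\ge\gamma m^2\qquad\text{for all index sets $S,T$ of size $m$.}
\end{equation}
If $|S\cap T|=u$, the left side contains $d=m^2-u(u+1)/2$ independent off-diagonal entries. We have $d\ge m^2/3$ and
\[
2d-(m-1)(2m-u)=(m-u)(u+2)\ge0 .
\]
The probability that these entries sum to less than $\gamma m^2$ is at most
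\[
\frac{(\gamma m^2/R)^d}{d!}\le\Big(\frac{3\e\gamma}R\Big)^d=\e^{-(1-o(1))Ld}\le n^{-(1+\eta)(2m-u)} .
\]
There are at most $n^{2m-u}$ such pairs $S,T$. Summing over $0\le u\le m$ proves the claim.

Now assume \eqref{eq:blocks}, and let $x\ge0$ satisfy $\sum x_i=1$. Since $x^\intercal Ax=x^\intercal Bx-t$, we must show that $x^\intercal Bx\ge t$. If $x$ has at most $m$ non-zero coordinates, then $x^\intercal Bx\ge\sum x_i^2\ge1/m$.

Otherwise there is a $\theta>0$ such that the numbers $y_i=\min(x_i,\theta)$ sum to $m\theta$. The vector $y/\theta$ lies in $[0,1]^n$ and has sum $m$, so it is a convex combination of indicator vectors of $m$-sets. Hence
\[
x^\intercal Bx\ge y^\intercal By\ge\gamma(m\theta)^2 .
\]
If $m\theta\ge\eta/2$, this exceeds $t$ for large $n$, because $\gamma\gg\varepsilon$. If $m\theta<\eta/2$, then the coordinates with $x_i>\theta$ have sum at least $1-\eta/2$, and there are at most $m$ of them. In that case $x^\intercal Bx\ge(1-\eta/2)^2/m\ge t$.

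Thus $\vol\CF_n(R)\ge\frac12(R+t)^M$ for large $n$. Letting $\eta\to0$ finishes the proof.
\end{proof}

\section{Covering Wide Windows with Boxes}

To match Lemma \ref{lem:widelower} we will cover $\CF_n(R)$ by boxes that nearly obey Lemma \ref{lem:average}. Our tool is the container theorem of Balogh, Morris and Samotij \cite{bms} and Saxton and Thomason \cite{st}. For a hypergraph $\mathcal H$ with $v(\mathcal H)$ vertices and $e(\mathcal H)>0$ edges, let $\Delta_\ell$ be the largest number of edges through $\ell$ distinct vertices.

\begin{theorem}[{\cite[Theorem 2.2]{bms}}]\label{thm:containers}
For all $r\in\mathbb N$, $c\ge1$ and $\zeta>0$ there is a constant $C$ with the following property. Let $\mathcal H$ be $r$-uniform, and let $0<p<1$ satisfy $\Delta_\ell\le c\,p^{\ell-1}e(\mathcal H)/v(\mathcal H)$ for $1\le\ell\le r$. Then there is a family of vertex sets $S$, each of size at most $Cp\,v(\mathcal H)$, together with vertex sets $f(S)$, each spanning fewer than $\zeta e(\mathcal H)$ edges, such that every independent set $I$ satisfies $S\subseteq I\subseteq S\cup f(S)$ for some $S$ in the family.
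\end{theorem}

This is the cited result for the family of sets spanning at least $\zeta e(\mathcal H)$ edges. Its size hypothesis holds because such sets have at least $(\zeta/c)v(\mathcal H)$ vertices.

\begin{lemma}\label{lem:wideupper}
Fix $k\ge3$. If $1\ll R\ll n^{2/(k+1)}$, then $\tau_n(R)\le\frac1{k-1}+o(1)$.
\end{lemma}

\begin{proof}
Put $r=\binom k2$ and $t=\frac1{k-1}$. Fix $\delta\le\frac13$ with $1/\delta$ a positive integer, and let $\Lambda=\{-1+\delta,-1+2\delta,\dots,r\}$. The vertices of $\mathcal H$ are the pairs $(ij,\lambda)$ with $i<j$ and $\lambda\in\Lambda$. Its edges are the sets $\{(ij,\lambda_{ij}):ij\subset Q\}$, where $|Q|=k$ and the $\lambda_{ij}$ have average less than $-t$. By Lemma \ref{lem:average}, every $A\in\CF_n(R)$ gives an independent set
\[
I(A)=\{(ij,\lambda):\lambda-\delta<a_{ij}\le\lambda\}.
\]

We have $v(\mathcal H)=\Theta(n^2)$ and $e(\mathcal H)=\Theta(n^k)$. Any $\ell$ vertices of an edge involve $h\le k$ indices with $\binom h2\ge\ell$, and so they lie in $O(n^{k-h})$ edges. With $p=n^{-2/(k+1)}$ we have $n^{2-h}\le p^{\binom h2-1}\le p^{\ell-1}$. So Theorem \ref{thm:containers} applies, and we take $\zeta=\delta|\Lambda|^{-r}$.

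Fix $S$. Let $\ell_{ij}$ be the least $\lambda$ with $(ij,\lambda)\in f(S)$, and put $\ell_{ij}=r$ if there is none. Suppose the $\ell_{ij}$ have average less than $-t$ on a $k$-set. Then none of them equals $r$, so they give an edge inside $f(S)$. This happens for fewer than $\zeta e(\mathcal H)\le\delta\binom nk$ sets, and on those the average is still at least $-1$. Hence the average of all the $\ell_{ij}$ is at least $-t-\delta$.

Now suppose $S\subseteq I(A)\subseteq S\cup f(S)$ and no entry of $A$ equals $-1$. Then $|S|$ specified entries lie in specified intervals of length $\delta$, and every other entry lies in $[\ell_{ij}-\delta,R]$. For $R\ge2r$, the AM--GM inequality bounds the volume of these matrices by
\[
(2/R)^{|S|}\prod_{i<j}(R-\ell_{ij}+\delta)\le(2/R)^{|S|}(R+t+2\delta)^M .
\]
It remains to sum over $S$. Write $v=v(\mathcal H)$, $s_0=Cpv$ and $y=CpR/2$. Then $y\to0$, and
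\[
\sum_{s\le s_0}\binom vs\Big(\frac2R\Big)^s\le y^{-s_0}\Big(1+\frac{2y}R\Big)^v\le\exp\Big(\frac{2v}R\,y\log\frac\e y\Big)=\exp(o(M/R)).
\]
So $\tau_n(R)\le t+2\delta+o(1)$, and $\delta$ can be arbitrarily small.
\end{proof}

\begin{theorem}\label{thm:wide}
If $R\gg\sqrt n$, then $\tau_n(R)\to1$. If $k\ge3$ is fixed and $n^{2/(k+2)}\ll R\ll n^{2/(k+1)}$, then $\tau_n(R)\to\frac1{k-1}$.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:widelower} and \ref{lem:wideupper} with the bound $\tau_n(R)\le1$.
\end{proof}

\section{Using Convexity to Find Cliques}

For narrow windows we need cliques nearly as large as those in a random graph, but we have no independence. In this section we show that symmetry and log-concavity are enough.

Fix $0<\eta<1$. Let $W=(w_{uv})$ be a random symmetric $n\times n$ matrix, viewed as the vector of its entries on and above the diagonal. Let $0<\rho\le1$ and $k\ge1$ depend on $n$. We assume the following.
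\begin{enumerate}
\item[(H1)] The law of $W$ is log-concave, possibly on an affine subspace, and is invariant under simultaneous permutations of rows and columns. Its covariance matrix has operator norm at most $n^{o(1)}$.
\item[(H2)] $\Pr(w_{12}\le0)\ge\rho$ and $\Pr(w_{11}\le0)\ge\rho$.
\item[(H3)] $(\rho/4)^{(k+3)/2}\ge n^{\eta-1}$.
\end{enumerate}
Note that (H3) gives $k=O(\log n)$ and $\rho\ge n^{\eta-1}$. We set
\[
q=n^{\eta/2},\qquad\delta=n^{-\eta/10},
\]
and take $n$ large. Log-concavity enters only through the next lemma.

\begin{lemma}\label{lem:separated}
If two Borel sets $E,F$ are at Euclidean distance at least $n^{\eta/10}$, then
\[
\min\{\Pr(W\in E),\Pr(W\in F)\}\le\exp(-n^{\eta/20}).
\]
\end{lemma}

\begin{proof}
Klartag \cite[Theorem 1.2 and (1.4)]{klartag} proved that a log-concave random vector in $\mathbb R^N$, $N\ge2$, has Poincar\'e constant $C_P\le C\log N\,\|\operatorname{Cov}\|$, with $C$ absolute. So $C_P\le n^{o(1)}$ for $W$. (The earlier bound of Chen \cite{chen} would also do.) By Gromov and Milman \cite{gm}, every $1$-Lipschitz function $g$ satisfies
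\[
\Pr(|g(W)-\E g(W)|\ge s)\le C\exp(-cs/\sqrt{C_P})
\]
with absolute constants $c,C>0$. Take $g=\operatorname{dist}(\cdot,E)$. On one of the two sets, $g$ differs from its mean by at least $\frac12n^{\eta/10}$.
\end{proof}

We will build the clique one edge at a time, so we need names for the intermediate stages.

\begin{definition}[Copies and Extensions]
A \emph{pattern} $H$ is a graph with vertex set $V(H)\subseteq\{1,\dots,k\}$. Loops are allowed and count as edges. Let $\phi:V(H)\to\{1,\dots,n\}$ be injective.
\begin{enumerate}
\item We call $\phi$ a \emph{$j$-copy} of $H$ if $w_{\phi(a)\phi(b)}\le j\delta$ for every edge $ab$.
\item Let $\psi$ be an injection defined on $X\subsetneq V(H)$. We call $\phi$ a \emph{$j$-extension} of $\psi$ if it agrees with $\psi$ on $X$, and $w_{\phi(a)\phi(b)}\le j\delta$ for every edge $ab$ not contained in $X$.
\item A family of $N\ge1$ extensions is \emph{spread} if, for all $a\in V(H)\setminus X$ and all $u$, at most $N/q$ members have $\phi(a)=u$.
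\end{enumerate}
\end{definition}

The key observation is that a spread family can be moved to any other base.

\begin{lemma}\label{lem:transfer}
With probability $1-o(1)$ the following holds for all $H$, all $X\subsetneq V(H)$, all integers $0\le j\le k^2$ and all injections $\psi,\psi'$ on $X$. If $\psi$ has a spread family of $N$ $j$-extensions, then $\psi'$ has at least $N/2$ $(j+1)$-extensions.
\end{lemma}

\begin{proof}
Fix $H,X,j$ and $N\le n^k$. Let $E_\psi$ be the set of matrices for which $\psi$ has a spread family of $N$ $j$-extensions. Let $F_\psi$ be the set of matrices for which $\psi$ has fewer than $N/2$ $(j+1)$-extensions.

Take $W_1\in E_\psi$, with its spread family, and take $W_2\in F_\psi$. More than $N/2$ members of the family send some edge not contained in $X$ to a position where $W_2$ exceeds $W_1$ by more than $\delta$. A given position $uv$ is used in this way by at most $2kN/q$ members, because $u$ or $v$ must be the image of a vertex outside $X$. So there are at least $q/(4k)$ such positions, and
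\[
\operatorname{dist}(E_\psi,F_\psi)\ge\delta\sqrt{q/(4k)}\ge n^{\eta/10}.
\]
By permutation invariance, $F_{\psi'}$ and $F_\psi$ have the same probability. Lemma \ref{lem:separated} therefore gives
\[
\Pr(W\in E_\psi\cap F_{\psi'})\le\min\{\Pr(W\in E_\psi),\Pr(W\in F_\psi)\}\le\exp(-n^{\eta/20}).
\]
There are only $\exp(O(\log^2n))$ choices of $H,X,j,N,\psi,\psi'$, so a union bound finishes the proof.
\end{proof}

We also need a supply of single edges.

\begin{lemma}\label{lem:start}
With probability $1-o(1)$, a single loop has at least $\rho n/2$ $1$-copies, and a single edge with two distinct ends has at least $\rho n^2/2$ $1$-copies.
\end{lemma}

\begin{proof}
Let $E$ be the set of matrices in which at least a fraction $3\rho/4$ of the diagonal entries are non-positive. The expected fraction is at least $\rho$, so $\Pr(W\in E)\ge\rho/4>\exp(-n^{\eta/20})$. Let $F$ be the set of matrices with fewer than $\rho n/2$ diagonal entries that are at most $\delta$. Then $\operatorname{dist}(E,F)\ge\delta\sqrt{\rho n/4}\ge n^{\eta/10}$, so $\Pr(W\in F)=o(1)$ by Lemma \ref{lem:separated}. The same argument works for the off-diagonal entries, where the distance is at least $\delta\sqrt{\rho n^2/10}$.
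\end{proof}

To apply Lemma \ref{lem:transfer} we must produce spread families. We do this by fixing the images of popular vertices until none are left, a device familiar from work on the sunflower lemma \cite{alwz}.

\begin{theorem}\label{thm:clique}
Under (H1)--(H3), with probability $1-o(1)$ the matrix $W$ has a $k\times k$ principal submatrix whose entries are all at most $n^{-\eta/20}$.
\end{theorem}

\begin{proof}
Assume the conclusions of Lemmas \ref{lem:transfer} and \ref{lem:start}. We show by induction on $v+m$ that every pattern $H$ with $v$ vertices and $m$ edges has at least
\[
N_H=(n/2)^v(\rho/4)^m
\]
$m$-copies. Applied to the complete graph with all $k$ loops, this gives a principal submatrix with entries at most $k^2\delta\le n^{-\eta/20}$.

If $m=0$, we are only counting injections. Otherwise choose an edge $f$, taking a loop if $H$ has one, and let $X_0$ be its set of ends. Then $f$ is the only edge of the induced pattern $H[X_0]$. If $X_0=V(H)$, Lemma \ref{lem:start} applies, so assume $X_0\ne V(H)$.

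We first record an estimate. Suppose $X_0\subsetneq X\subseteq V(H)$, and let $s=|X\setminus X_0|$. The pattern $H[X]$ has at most $1+s|X_0|+s(s+1)/2\le1+s(k+3)/2$ edges. So (H3) gives
\begin{equation}\label{eq:room}
N_{H[X]}\ge\frac\rho{16}\,n^{|X_0|}\Big(\frac n2\Big(\frac\rho4\Big)^{(k+3)/2}\Big)^{s}\ge\frac\rho2\,n^{|X_0|}q^{s}.
\end{equation}

Let $\mathcal F$ be the set of $(m-1)$-copies of $H-f$. By induction $|\mathcal F|\ge4N_H/\rho$. For a map $\psi$ defined on a set $X\supseteq X_0$, let $\mathcal F_\psi$ be the set of members of $\mathcal F$ that agree with $\psi$. Call $\psi$ \emph{popular} if
\[
|\mathcal F_\psi|\ge|\mathcal F|\,n^{-|X_0|}q^{-|X\setminus X_0|}.
\]
By the pigeonhole principle some map on $X_0$ is popular. Choose a popular $\psi$ whose domain $X$ is as large as possible, and put $s=|X\setminus X_0|$. Then
\begin{equation}\label{eq:popular}
|\mathcal F_\psi|\ge\frac{4N_H}{\rho\,n^{|X_0|}q^s}.
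\end{equation}
If $X=V(H)$, then \eqref{eq:room} and \eqref{eq:popular} give $|\mathcal F_\psi|\ge2$, although $\mathcal F_\psi$ can contain only $\psi$. So $X\ne V(H)$.

Since $f$ is contained in $X$, the members of $\mathcal F_\psi$ are $(m-1)$-extensions of $\psi$ for $H$. No map on a larger domain is popular, so this family is spread. By Lemma \ref{lem:transfer}, every injection on $X$ has at least $|\mathcal F_\psi|/2$ $m$-extensions.

Finally, $H[X]$ has at least $\frac\rho2n^{|X_0|}q^s$ $m$-copies. This is Lemma \ref{lem:start} when $s=0$, and it follows from the induction hypothesis and \eqref{eq:room} when $s\ge1$. Every $m$-extension of one of these is an $m$-copy of $H$. By \eqref{eq:popular} their total number is at least
\[
\frac\rho2\,n^{|X_0|}q^s\cdot\frac{|\mathcal F_\psi|}2\ge N_H .\qedhere
\]
\end{proof}

\section{Centering Rows to Measure Narrow Windows}

A uniformly random point of $\CF_n(R)$ is log-concave and permutation invariant, so we would like to apply Theorem \ref{thm:clique} to it. The obstacle is the covariance bound, since for all we know an entire row could move up and down together. We get around this by subtracting the row averages and storing them on the diagonal. This is why we allowed loops above.

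For a matrix $A\in\CF_n(R)$ with $n\ge4$, let $\bar a$ be the average of its off-diagonal entries, and put
\[
\beta_u=\frac1{n-2}\sum_{v\ne u}(a_{uv}-\bar a),\qquad z_{uv}=a_{uv}-\bar a-\beta_u-\beta_v\quad(u\ne v).
\]
Then $\sum_u\beta_u=0$, and $\sum_{v\ne u}z_{uv}=0$ for each $u$. Also $|\beta_u|\le3R$ and $|z_{uv}|\le8R$.

\begin{lemma}\label{lem:cov}
Let $A$ be a random point of $\CF_n(R)$ with a permutation invariant law, and suppose that $\bar a$ stays in a fixed interval of length $1/n$. Then the vector with coordinates $a_{uv}-\beta_u-\beta_v$ $(u<v)$ and $\beta_u$ has a covariance matrix of norm $O(R^2)$.
\end{lemma}

\begin{proof}
Since $a_{uv}-\beta_u-\beta_v=z_{uv}+\bar a$, it is enough to treat $z$, $\beta$ and $\bar a\mathbf 1$ separately. Let $\theta$ be a test vector.

For $z$ we may project $\theta$ onto the subspace of arrays with zero row sums. By symmetry, $\E z_{uv}z_{u'v'}$ takes a value $c_0$, $c_1$ or $c_2$ according as the two pairs are equal, overlapping or disjoint. The sum of $\theta$ over the pairs overlapping $uv$ is $-2\theta_{uv}$, and its sum over the pairs disjoint from $uv$ is $\theta_{uv}$. Hence
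\[
\E\langle\theta,z\rangle^2=(c_0-2c_1+c_2)|\theta|^2\le256R^2|\theta|^2 .
\]
For $\beta$ we may assume $\sum\theta_u=0$, and then $\E\langle\theta,\beta\rangle^2=(\E\beta_1^2-\E\beta_1\beta_2)|\theta|^2\le18R^2|\theta|^2$. Finally, $\operatorname{Var}\langle\theta,\bar a\mathbf 1\rangle\le M|\theta|^2/n^2\le|\theta|^2$.
\end{proof}

We can now confirm the guess \eqref{eq:eps}.

\begin{theorem}\label{thm:narrow}
If $1\le R\le n^{o(1)}$, then
\[
\tau_n(R)=(1+o(1))\frac{\log(R\log n)}{2\log n}.
\]
In particular,
\[
\vol\big(\CF_n\cap[-1,1]^M\big)=\exp\Big(\Big(\frac14+o(1)\Big)\frac{n^2\log\log n}{\log n}\Big).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:narrowlower} we only need the upper bound. Fix $0<\eta<1/4$ and put
\[
\rho=\frac{\e^{-L}}L,\qquad k=\Big\lfloor\frac{1-2\eta}\varepsilon\Big\rfloor,\qquad t=\frac{1+\eta}{k-1}.
\]
Then $\log(4/\rho)\sim L$ and $k\to\infty$, so (H3) holds for large $n$. We also have
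\begin{equation}\label{eq:small}
R\rho\log(1/\rho)\sim\frac1{\log n}=o(\varepsilon).
\end{equation}

Cut the range of $\bar a$ into at most $3Rn$ intervals of length $1/n$. One of them gives a slab $K\subseteq\CF_n(R)$ containing at least a fraction $1/(3Rn)$ of the volume. This slab is convex and permutation invariant. Let $A$ be uniform on $K$, and define
\[
w_{uv}=a_{uv}-\beta_u-\beta_v+t\quad(u\ne v),\qquad w_{uu}=\beta_u-6R\rho .
\]
The matrix $W$ is an affine image of $A$, so it is log-concave. By Lemma \ref{lem:cov} it satisfies (H1). The variable $\beta_1+3R$ is non-negative with mean $3R$, so Markov's inequality gives $\Pr(w_{11}>0)\le1/(1+2\rho)\le1-\rho$.

Suppose that $\Pr(w_{12}\le0)\ge\rho$ for infinitely many $n$. Along those $n$, Theorem \ref{thm:clique} gives a copositive matrix and a set of $k$ indices on which
\[
a_{uv}=w_{uv}+w_{uu}+w_{vv}+12R\rho-t\le-t+o(\varepsilon)<-\frac1{k-1}.
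\]
This contradicts Lemma \ref{lem:average}. So $\Pr(w_{12}\le0)<\rho$ for all large $n$. By Markov's inequality, on at least half of $K$ the set
\[
D=\{uv:a_{uv}\le\beta_u+\beta_v-t\}
\]
has at most $2\rho M$ elements.

We cover this half of $K$ by boxes. Round each $\beta_u$ down to a multiple $b_u$ of $1/n$, so that $|b_u|\le4R$ and $\sum b_u\ge-1$. Given $b$ and $D$, the entry $a_{uv}$ lies in $[-1,R]$ for $uv\in D$, and in $[b_u+b_v-t,R]$ otherwise. By \eqref{eq:small}, the side lengths of this box sum to at most
\[
M(R+t)-(n-1)\sum_ub_u+(1+8R)|D|\le M\big(R+t+o(\varepsilon)\big).
\]
So by the AM--GM inequality the box has volume at most $(R+t+o(\varepsilon))^M$.

There are $\exp(O(n\log n))$ choices of $b$ and at most $(\e/(2\rho))^{2\rho M}$ choices of $D$. Both numbers are $\exp(o(\varepsilon M/R))$, the second by \eqref{eq:small}. So is the factor $6Rn$ lost in passing to half of $K$. We conclude that
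\[
\tau_n(R)\le t+o(\varepsilon)=\Big(\frac{1+\eta}{1-2\eta}+o(1)\Big)\varepsilon,
\]
and we let $\eta\to0$. The last assertion is the case $R=1$.
\end{proof}

\section{Comparing with Diananda's Description}

The simplest way to generate copositive matrices is to add a non-negative matrix to a positive semi-definite one. Let $\SPN_n(R)$ be the set of matrices in $\CF_n(R)$ that arise in this way, and write its volume as $(R+\sigma_n(R))^M$. We can now see how much this method misses. In this section $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{thm:spn}
For large $n$ and $1\le R\le n/(\log n)^{3/2}$,
\[
c\,(R/n)^{1/3}\le\sigma_n(R)\le C\,(R/n)^{1/3}.
\]
In particular $\log\vol\SPN_n(1)=\Theta(n^{5/3})$, and $\SPN_n(1)$ occupies a fraction $\exp\big(-(\frac14+o(1))\,n^2\log\log n/\log n\big)$ of $\CF_n(1)$.
\end{theorem}

\begin{proof}
Let $\mathcal E\subset\mathbb R^M$ be the set of correlation matrices. Moving the diagonal of the non-negative summand into the other summand, we see that $A\in[-1,R]^M$ belongs to $\SPN_n(R)$ exactly when $P\le A$ entrywise for some $P\in\mathcal E$.

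For the lower bound let $s=c(R/n)^{1/3}$, and draw the $a_{ij}$ independently and uniformly from $[-s,R]$. Choose $h\in[0,s]$ so that $b_{ij}=\min(a_{ij},h)$ has mean zero, and put $b_{ii}=0$. Then $|b_{ij}|\le s$ and $\E b_{ij}^2\le s\,\E|b_{ij}|\le s^3/R$. Bandeira and van Handel \cite{bvh} show that a symmetric matrix with independent centered entries, of variance at most $\nu$ and absolute value at most $s$, has expected norm at most $C(\sqrt{n\nu}+s\sqrt{\log n})$. For small $c$ this gives $\E\|B\|\le\frac12$. So with probability at least $\frac12$ we have $I+B\in\mathcal E$, while $I+B\le A$ always. Thus $\sigma_n(R)\ge s-O(R/M)\ge s/2$.

For the upper bound, given $A$, let $P$ be the point of least norm in $\{P\in\mathcal E:P\le A\}$. Let $F$ be the set of pairs with $p_{ij}=a_{ij}$, and put $m=|F|$. By convexity we may drop the constraints outside $F$ without changing the minimizer. So $P$ is determined by $F$ and the entries $(a_{ij})_{ij\in F}$. These entries form a point of the coordinate projection $\mathcal E_F\subset\mathbb R^F$ of $\mathcal E$. The other entries lie in the intervals $(p_{ij},R]$. Since $\sum_{i<j}p_{ij}\ge-n/2$ and $p_{ij}\le1$, we have
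\[
\prod_{ij\notin F}(R-p_{ij})\le R^{M-m}\exp\Big(-\frac1R\sum_{ij\notin F}p_{ij}\Big)\le R^{M}\e^{n/R}(\e/R)^m .
\]

To bound $\vol\mathcal E_F$ for $m\ge1$, let $g$ be a standard Gaussian vector in $\mathbb R^F$. Following \cite{gv}, we use Grothendieck's inequality to get
\[
\E\max_{P\in\mathcal E}\sum_{ij\in F}g_{ij}p_{ij}\le C\,\E\max_{x,y\in\{\pm1\}^n}\sum_{ij\in F}g_{ij}x_iy_j\le C'\sqrt{mn}.
\]
The last step bounds the maximum of $4^n$ centered Gaussians of variance $m$. Urysohn's inequality \cite{agm} says that balls have the largest volume among convex bodies of a given mean width. It gives $\vol\mathcal E_F\le(C\sqrt{n/m})^m$.

Now we sum over $F$, using $\binom Mm\le(\e M/m)^m$. With $m_0=Cn^{5/3}R^{-2/3}$ for a suitable $C$,
\[
\frac{\vol\SPN_n(R)}{R^M\e^{n/R}}\le1+\sum_{m\ge1}\Big(\frac{m_0}m\Big)^{3m/2}\le\Big(\sum_{m\ge0}\frac{m_0^m}{m!}\Big)^{3/2}=\e^{3m_0/2}.
\]
Hence $M\log(1+\sigma_n(R)/R)\le n/R+3m_0/2$, which gives the upper bound. The final assertions follow by taking $R=1$ and using Theorem \ref{thm:narrow}.
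\end{proof}

\section{Conclusion}

The picture of $\CF_3$ as an orthant with apex $-1$ survives in high dimensions when the window is much wider than $\sqrt n$. In narrower windows the apparent apex moves toward the origin, first in steps and then continuously. In every range we treated, independent entries with a common lower bound give the correct depth, once we forbid cliques of small entries in the wide windows.

We have not determined the constant in Theorem \ref{thm:spn}, and Theorem \ref{thm:wide} leaves out the transitions between its steps. At the first transition, $R=c\sqrt n$, our lemmas only place the depth between $\frac12-o(1)$ and $1$. This leaves the following question.

\begin{question}
For fixed $c>0$, does $\tau_n(c\sqrt n)$ converge? If so, is the limit an analytic function of $c$?
\end{question}

Theorem \ref{thm:clique} makes no reference to copositivity. It may therefore help in measuring other permutation invariant convex sets whose important constraints grow with $n$.

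\end{document}
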